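\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Georgiou-Smith example without a Nussbaum gain: Which unstable poles does the controller $u=z\cos(z)y$ tolerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nonlinear PI controller $u=z\cos(z)y$ of Ortega, Astolfi and Barabanov is applied to a first-order plant whose input gain $b$ has unknown sign and whose state is measured through an unmodelled lag $M/(s+M)$. The control gain is not a Nussbaum function, and the loop has been regarded as nonrobust for unstable plants. For linear plants, we find all parameter values that give global boundedness and attractivity. The plant pole is limited by a margin $\alpha^*$, the infimum of an explicit expression in complete elliptic integrals. For fixed $b$ and fixed integral weight, $\alpha^*\sim(2\sqrt2/\pi)\sqrt{M|b|}$ as $M\to\infty$. For large $M$ the same margin is exact for the class of all nonlinearities in a sector, and only the upper sector bound matters. Thus this controller regulates every sector-bounded plant when the lag is fast enough, and the Nussbaum property is not necessary.
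\end{abstract}

\section{Introduction}

When the sign of the input gain is unknown, the usual remedy is a Nussbaum function \cite{N}, that is, a continuous gain $\kappa$ whose means $\frac1z\int_0^z\kappa(s)ds$ are unbounded above and below as $z\to\infty$. Georgiou and Smith \cite{GS} showed that a classical controller of this kind can be destabilized by placing a fast first-order lag after an integrator. Their plant is the case $f=0$ of
\begin{equation}\label{plant}
\dot x=f(x)+bu,\qquad \dot y=M(x-y),
\end{equation}
where $b\ne0$ and $M>0$. Ortega, Astolfi and Barabanov \cite{OAB} (see also \cite{AKO}) introduced the nonlinear PI controller
\begin{equation}\label{PI}
u=z\cos(z)\,y,\qquad z=\tfrac12y^2+\lambda\int_0^ty^2(s)ds,\qquad\lambda>0,
\end{equation}
and argued that it withstands this perturbation when $f=0$ and $\lambda<M$.

Psillakis \cite{P1} gave a proof and went on to unstable sector-bounded plants. He obtained boundedness and attractivity for fast lags, under a restriction on the width of the sector, after replacing $z\cos z$ by a Nussbaum function. The original controller (\ref{PI}) diverged in his simulation of an unstable linear plant, and did so again with an actuator lag in \cite{P2}. Accordingly, \cite{P1} suggests that unstable plants require the Nussbaum property, and the introduction of \cite{P2} describes it as necessary.

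These observations raise a question that seems not to have been asked: \emph{exactly which plants does the original controller regulate?} We answer it for linear plants and all parameter values (Theorem \ref{T1}). For sector-bounded plants we give the exact answer when the lag is fast, and a sufficient condition otherwise (Theorem \ref{T2} and Corollary \ref{C1}). The tolerated instability grows like $\sqrt M$, and both divergent simulations turn out to lie beyond the margin.

Our energy function is, up to scaling and multiples of $y^2$ and $z$, the storage function of \cite{P1}. There, only the sign of the dissipation is used. We calculate its size over each period of the gain. This idea comes from the theory of the damped pendulum with constant torque \cite{T,GH}. Here the potential has growing amplitude, and the damping per period depends on a further state. Averaging \cite{GH} and comparison for cooperative systems \cite{S} are also used, in forms proved below. Exact gain regions that are decided by one extreme linear plant were recently found in a different setting, that of linear PID control with known control direction \cite{ZZG}.

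\subsection{An energy balance for the closed loop}

Throughout, $f$ is locally Lipschitz and sector-bounded:
\begin{equation}\label{sector}
f(x)=\phi(x)x,\qquad \alpha_1\le\phi(x)\le\alpha\quad\forall x\in\mathbb R .
\end{equation}
The \emph{linear case} is $\phi\equiv\alpha$. The loop is \emph{globally bounded and attractive} (GBA) if, for all $x(0),y(0)$, the signals $x,y,z,u$ are bounded on $[0,\infty)$ and $x,y\to0$. Define
\[
m:=M-\lambda,\quad \beta:=M|b|,\quad \mu:=m-\alpha,\quad \gamma:=m(\lambda+\alpha)=\lambda\mu+M\alpha .
\]
With $w:=\dot y+\lambda y=Mx-my$, the loop becomes
\begin{equation}\label{sys}
\begin{aligned}
\dot y&=w-\lambda y,\qquad \dot z=yw,\\
\dot w&=-(m-\phi(x))w+\big[m(\lambda+\phi(x))+Mbz\cos z\big]y .
\end{aligned}
\end{equation}
The integral term $I:=z-y^2/2$ satisfies $\dot I=\lambda y^2$. Closed-loop solutions are the solutions of (\ref{sys}) with $I(0)=0$.

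Put $\theta:=z+\operatorname{sgn}(b)\pi/2$ and
\[
U(z):=-Mb(z\sin z+\cos z)=\beta z\cos\theta-Mb\cos z,\qquad E:=\tfrac12w^2+U(z).
\]
Then
\begin{align}
\dot E&=-(m-\phi(x))w^2+m(\lambda+\phi(x))yw\label{E1}\\
&=\gamma\dot z-\mu w^2-M(\alpha-\phi(x))xw.\label{E2}
\end{align}
We call the points $z_n:=2\pi n-\operatorname{sgn}(b)\pi/2$ \emph{crests}. We have $U(z_n)=\beta z_n$, $|U(z)|\le\beta(z+1)$ for $z\ge0$, and
\begin{equation}\label{U}
|U(z)-\beta z_n\cos\theta|\le8\beta\qquad\text{for }z\in[z_{n-1},z_n].
\end{equation}

\begin{lemma}\label{L1}
(a) Along every bounded closed-loop solution, $x,y\to0$.
(b) If $\mu>0$ and $z$ is bounded, then the solution is bounded.
(c) In the linear case, the loop is GBA if $\mu\ge0$ and $\alpha<|b|$.
\end{lemma}
\begin{proof}
(a) Here $y\in\mathcal L_2$ and $\dot y,\ddot y\in\mathcal L_\infty$. Barbalat's lemma gives $y\to0$ and then $\dot y\to0$, so $x=y+\dot y/M\to0$.

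(b) We have $y^2\le2z$, and the equation for $w$ has a bounded input and decay rate $m-\phi(x)\ge\mu$.

(c) The function $W:=E+\lambda\mu y^2/2-M\alpha z$ satisfies $\dot W=-\mu(w-\lambda y)^2\le0$. At a crest, $W\ge M(|b|-\alpha)z_n$. Hence $z$ is bounded, and $W\le W(0)$ then bounds $w$.
\end{proof}

Part (c) already covers some unstable plants, but its bound $|b|$ does not improve as the lag becomes faster. The true margin does.

\section{Exact margin for the extended Georgiou-Smith system}

Let $\langle\cdot\rangle$ denote the mean over $\theta\in[0,2\pi]$. For $e>\beta$ define
\begin{align*}
A(e)&:=\big\langle(e-\beta\cos\theta)^{1/2}\big\rangle=\frac2\pi\sqrt{e+\beta}\;\mathbf E(k),\\
B(e)&:=\big\langle(e-\beta\cos\theta)^{-1/2}\big\rangle=\frac{2\,\mathbf K(k)}{\pi\sqrt{e+\beta}},\\
R(e)&:=\tfrac12A(e)\Big[\lambda B(e)+\sqrt{\lambda^2B(e)^2+4}\,\Big],
\end{align*}
where $\mathbf K,\mathbf E$ are the complete elliptic integrals with $k^2=2\beta/(e+\beta)$. The margin is
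\begin{equation}\label{margin}
\alpha^*:=\inf_{e>\beta}g(e),\qquad g(e):=\frac{e+(M-\lambda)(R(e)-\lambda)}{M-\lambda+R(e)} .
\end{equation}
It depends only on $|b|$, $\lambda$ and $M$.

\begin{theorem}\label{T1}
Let $f(x)=\alpha x$, with any $\alpha\in\mathbb R$, $b\neq0$ and $\lambda,M>0$. The loop (\ref{plant}), (\ref{PI}) is GBA if $\alpha<\alpha^*$ and has an unbounded solution if $\alpha>\alpha^*$. For $\alpha=\alpha^*$ it is GBA if and only if $|b|>M-\lambda$.
\end{theorem}

\begin{theorem}\label{T2}
Let $0\le\alpha<M-\lambda$, and let $\alpha_1\le\alpha$ be arbitrary.
\begin{description}
\item[(i)] If $\gamma<\mu\min_{e>\beta}R(e)$, then the loop (\ref{plant}), (\ref{PI}) is GBA for every $f$ satisfying (\ref{sector}). This holds in particular if $\gamma\le(2\sqrt2/\pi)\mu\sqrt{M|b|}$.
\item[(ii)] Suppose that $25\gamma^3\le\lambda\mu^5$. Then the loop is GBA for every $f$ satisfying (\ref{sector}) if and only if $\alpha<\alpha^*$.
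\end{description}
\end{theorem}

\begin{corollary}\label{C1}
Fix $b\ne0$ and $\lambda>0$. Then
\[
\alpha^*\sim\frac{2\sqrt2}{\pi}\sqrt{M|b|}\qquad(M\to\infty).
\]
Moreover, there is $M_0=M_0(b,\lambda)$ such that, for all $M\ge M_0$ and all real $\alpha_1\le\alpha$, the loop is GBA for every $f$ satisfying (\ref{sector}) if and only if $\alpha<\alpha^*$.
\end{corollary}

We first record some properties of these functions. Both $A$ and $B$ are smooth, with $A'=B/2$ and $B'<0$. Also $B(e)\to\infty$ as $e\downarrow\beta$, and $AB\ge1$ by the Cauchy-Schwarz inequality. The mean $\langle\sqrt{1-r\cos\theta}\rangle$ is even and concave in $r\in[-1,1]$, so it is smallest at $r=1$. With $A(\beta)$ defined by continuity, this gives
\begin{equation}\label{c0}
A(e)\ge c_0\sqrt e\quad(e\ge\beta),\qquad A(\beta)=c_0\sqrt\beta,\qquad c_0:=2\sqrt2/\pi>0.9 .
\end{equation}
Let $q(e)\in(0,1)$ be the root of $q+\lambda B(e)\sqrt q=1$. Then $q'>0$ and $R=A/\sqrt q$. Furthermore $R>\max\{A,\lambda\}$, so $m+R>M>0$. We have $R\to\infty$ as $e\downarrow\beta$, and $R\sim\sqrt e$ as $e\to\infty$. Finally,
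\begin{equation}\label{id}
g(e)=m+\frac{e-mM}{m+R(e)},\qquad e+\mu R(e)-\gamma=(m+R(e))(g(e)-\alpha).
\end{equation}
Therefore $\alpha^*=m$ if $|b|\ge m$. If $|b|<m$, then $\alpha^*<m$ and the infimum in (\ref{margin}) is attained.

\subsection{Boundedness below the margin}

In this subsection $0\le\alpha<m$, so that $m,\mu,\gamma>0$. Fix a closed-loop solution with maximal interval $[0,T)$, and put $Z(t):=\max_{[0,t]}z$. The letter $C$ denotes constants that may depend on the solution. Since $z$ need not be monotone, we first bound the energy at its turning points.

\begin{lemma}\label{L2}
If $s=0$ or $\dot z(s)=0$, then $E(s)\le\beta Z(s)+C_0$, where $C_0:=\beta+w(0)^2/2$.
\end{lemma}
\begin{proof}
This is clear if $s=0$ or $w(s)=0$. Otherwise $y(s)=0$ and $\dot y(s)=Mx(s)\ne0$, so $xy<0$ on a maximal interval $(s',s)$. On it $xw=Mx^2-mxy>0$. For $V:=E-m^2y^2/2$, equation (\ref{E2}) yields
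\[
\dot V\le\gamma yw-\mu w^2-m^2y(w-\lambda y)=-\mu M^2x^2+mM(\mu+\lambda)xy\le0 .
\]
Thus $E(s)=V(s)\le V(s')$. If $s'=0$, then $V(s')\le E(0)$. If $s'>0$, then $x(s')=0$, because $y(s')=0\ne x(s')$ would make $xy$ positive just after $s'$. In that case $V(s')=U(z(s'))\le\beta(Z(s)+1)$.
\end{proof}

Call $[s,t]$ a \emph{passage of index $n$} if $z(s)=z_{n-1}$, $z(t)=z_n$, and
\[
z\le z_n,\qquad \dot E\le\gamma\dot z-\mu w^2\qquad\text{on }[s,t].
\]
By (\ref{E2}), the last inequality always holds in the linear case. For general $f$ it holds whenever $\dot z\ge0$, since $Mxw=w^2+m\dot z$. We write $E^-:=E(s)$ and $E^+:=E(t)$, and note that $E^+\ge\beta z_n$.

\begin{lemma}\label{L3}
If $y^2/2\le\Pi$ on a passage of index $n$, then, with $C_1:=\sqrt{2\pi\gamma+8\beta}$,
\[
E^+-E^-\le2\pi\Big[\gamma-\mu\,\frac{\sqrt{z_n}\,A(E^+/z_n)-C_1}{\sqrt\Pi}\Big].
\]
\end{lemma}
\begin{proof}
Let $s'$ be the last time in $[s,t]$ at which $z=z_{n-1}$. Since $E-\gamma z$ is nonincreasing, $E\ge E^+-2\pi\gamma$ on $[s',t]$. By (\ref{U}), on this interval
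\[
|w|/\sqrt2\ge h(z):=\big(\sqrt{E^+-\beta z_n\cos\theta}-C_1\big)_+ .
\]
As $\dot z\le\sqrt{2\Pi}\,|w|$, we get $w^2\ge h(z)\dot z/\sqrt\Pi$. Integrate this over $[s',t]$ and use $E^+-E^-\le2\pi\gamma-\mu\int_s^tw^2$.
\end{proof}

\begin{lemma}\label{L4}
If $z$ is unbounded, then $\gamma\ge\mu R(\bar e)$ for some $\bar e>\beta$. If in addition $\phi\equiv\alpha$ or $25\gamma^3\le\lambda\mu^5$, then $\gamma\ge\bar e+\mu R(\bar e)$.
\end{lemma}
\begin{proof}
For large $n$, let $t_n$ be the first time at which $z=z_n$, and let $P_n:=y(t_n)^2/2$. Define
\[
\bar p:=\limsup_{n\to\infty}\frac{P_n}{z_n}\le1,\qquad
\bar e:=\limsup_{t\to T,\ \dot z(t)\ge0}\frac{E(t)}{Z(t)} .
\]
The times $t_n$ show that $\bar e\ge\beta$. Since $I$ is nondecreasing,
\begin{align}
y(t)^2/2&\le P_{n-1}+2\pi&&\text{if }t\ge t_{n-1}\text{ and }z(t)\le z_n,\label{up}\\
y(t)^2/2&\ge P_n-2\pi&&\text{if }t\le t_n\text{ and }z(t)\ge z_{n-1}.\label{low}
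\end{align}
In particular, Lemma \ref{L3} applies to all passages of index $n$ with $\Pi=(\bar p+o(1))z_n$.

\emph{Step 1: $\bar e<\infty$ and $\bar p>0$.} By (\ref{E1}),
\[
\dot E\le-\mu w^2/2+Cy^2,\qquad|\dot E|\le C(w^2+y^2).
\]
Also $\lambda\int_0^ty^2\le Z(t)$ and $E\ge-\beta(Z+1)$. So $E(t)$ and $\int_0^t(w^2+y^2)$ are $O(Z(t))$. Hence $\bar e<\infty$, and $\int_{t_{n-1}}^{t_n}(w^2+y^2)\le C$ for infinitely many $n$.

For these $n$ we have $E\ge\beta z_n-C$ on $[t_{n-1},t_n]$. If $n$ is large, (\ref{U}) then gives $w^2\ge\beta z_n$ while $z$ crosses the half of $[z_{n-1},z_n]$ on which $\cos\theta\le0$. Using (\ref{up}),
\[
C\ge\int_{t_{n-1}}^{t_n}w^2\,dt\ge\pi\sqrt{\frac{\beta z_n}{2P_{n-1}+4\pi}} ,
\]
and so $\bar p>0$.

\emph{Step 2: an upper bound for $\bar p$.} Let $e>\bar e$ and let $n$ be large. Consider the part of $[t_{n-1},t_n]$ after the last visit to $z_{n-1}$. Wherever $\dot z>0$ in it, (\ref{U}) gives $w^2/2\le z_n(e-\beta\cos\theta)$. By (\ref{low}),
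\[
y^2\ge\dot z\,\sqrt{\frac{(P_n-2\pi)_+}{z_n(e-\beta\cos\theta)}} ,
\]
and this is trivially true where $\dot z\le0$. Integrating,
\[
P_n-P_{n-1}=2\pi-\lambda\int_{t_{n-1}}^{t_n}y^2dt\le2\pi\Big[1-\lambda B(e)\sqrt{(P_n-2\pi)_+/z_n}\Big].
\]
For $0<p<\bar p$, the sequence $P_n-pz_n$ is unbounded above. Hence infinitely many $n$ satisfy both $P_n\ge pz_n$ and $P_n-P_{n-1}\ge2\pi p$, which gives $p+\lambda B(e)\sqrt p\le1$. Since $B$ blows up at $\beta$, letting $e\downarrow\bar e$ and $p\uparrow\bar p$ shows that
\begin{equation}\label{pbar}
\bar e>\beta,\qquad \bar p+\lambda B(\bar e)\sqrt{\bar p}\le1,\qquad\text{and so}\quad\bar p\le q(\bar e).
\end{equation}

\emph{Step 3: the first assertion.} Now fix $\beta<e<e'<\bar e$. Choose $\tau_j\to T$ with $\dot z(\tau_j)\ge0$ and $E(\tau_j)\ge e'Z_j$, where $Z_j:=Z(\tau_j)$. By Lemma \ref{L2}, $\dot z(\tau_j)>0$ for large $j$. Let $(s_j,\tau_j]$ be the largest interval of this form on which $\dot z>0$. On it $dE/dz\le\gamma$, and the portions between consecutive crests are passages. Lemma \ref{L2} gives $E(s_j)\le\beta Z_j+C_0$.

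For large $j$, therefore, $E<eZ_j$ at the first crest of this interval and $E>eZ_j$ at the last. So one of its passages has $E^-<eZ_j\le E^+$. The index $n$ of that passage satisfies $z_n\le Z_j$ and $\gamma z_n\ge(e-\beta)Z_j-C_0$. Thus $n\to\infty$ and $E^+/z_n\ge e$, and Lemma \ref{L3} yields $\gamma\ge\mu A(e)/\sqrt{\bar p}$. As $e<\bar e$ was arbitrary,
\[
\gamma\ge\mu A(\bar e)/\sqrt{\bar p}\ge\mu R(\bar e).
\]
Together with (\ref{pbar}) and $AB\ge1$, this also gives
\begin{equation}\label{gap}
1-\bar p\ge\lambda\mu/\gamma .
\end{equation}

\emph{Step 4: if $25\gamma^3\le\lambda\mu^5$, then $E(s_j)-\beta z(s_j)$ is bounded above.} Otherwise, pass to a subsequence along which it tends to infinity. Then $s_j\to T$ and $w(s_j)\ne0$, so $y(s_j)=0$. Put $\zeta:=z(s_j)=I(s_j)$. If $t_n\le s_j<t_{n+1}$, then $\zeta\ge z_n-P_n$. By (\ref{gap}) and Lemma \ref{L2},
\begin{equation}\label{start}
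\zeta\to\infty,\qquad E(s_j)\le(1+o(1))\frac{\beta\gamma}{\lambda\mu}\,\zeta .
\end{equation}

Let $c:=0.9$ and $\eta:=\beta c^2\mu^2/(4\gamma^2)$. Consider a passage in $[s_j,\tau_j]$ with $z_n\le(1+\eta)\zeta$. Since $I\ge\zeta$, we may take $\Pi=z_n-\zeta$. For large $j$, (\ref{c0}) gives $\sqrt{z_n}A(E^+/z_n)-C_1\ge c\sqrt{E^+}$. Also $\mu c\sqrt{E^+/\Pi}\ge\mu c\sqrt{\beta/\eta}=2\gamma$. Lemma \ref{L3} therefore yields $E^-\ge E^++\pi\mu c\sqrt{E^+/\Pi}$. Since $\Pi\ge2\pi$ and $E^+\ge\beta\zeta\to\infty$, we obtain, uniformly over these passages,
\begin{equation}\label{drop}
\sqrt{E^-}-\sqrt{E^+}\ge(1-o(1))\frac{\pi\mu c}{2\sqrt{z_n-\zeta}} .
\end{equation}

The passage found in Step 3 has $E^+>E^-$, so it is not among these. Hence $z(\tau_j)>(1+\eta)\zeta$, and we may sum (\ref{drop}) over all $n$ with $\zeta\le z_{n-1}<z_n\le(1+\eta)\zeta$. The result is
\[
\sqrt{E(s_j)+2\pi\gamma}\ge(1-o(1))\tfrac12\mu c\sqrt{\eta\zeta}.
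\]
Comparison with (\ref{start}) gives $16\gamma^3\ge c^4\lambda\mu^5$. This is impossible because $25c^4>16$.

\emph{Step 5: the second assertion.} Suppose that $\gamma<e+\mu A(e)/\sqrt{\bar p}$ for the number $e$ fixed in Step 3. By Lemma \ref{L3} there is a large $n_0$ such that, for every passage of index $n>n_0$,
\[
E^+-ez_n\ge0\quad\Longrightarrow\quad E^--ez_{n-1}\ge E^+-ez_n .
\]
So if $E-ez$ is nonnegative at the end of a chain of consecutive passages, it is at least as large at every earlier crest of the chain with index at least $n_0$.

In the linear case, use the chain of intervals $[t_{n-1},t_n]$ with $t_n\le\tau_j$. Otherwise, use the chain of passages in $[s_j,\tau_j]$. In both cases, at the last crest
\[
E-ez\ge(e'-e)Z_j-2\pi\gamma\to\infty .
\]
At the first crest of index at least $n_0$, however, $E-ez$ is bounded above independently of $j$. In the linear case it is at most $E(t_{n_0})$. In the other case it is at most $E(s_j)-\beta z(s_j)+\gamma\max\{2\pi,z_{n_0}\}$, and Step 4 applies.

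This contradiction proves $\gamma\ge e+\mu A(e)/\sqrt{\bar p}$. Let $e\uparrow\bar e$ and use (\ref{pbar}).
\end{proof}

\begin{proof}[Proof of sufficiency in Theorems \ref{T1} and \ref{T2}]
Theorem \ref{T2}(i) follows from Lemmas \ref{L1} and \ref{L4} and the bound $R>c_0\sqrt\beta$.

If $\alpha<\alpha^*$, then $\mu>0$, and (\ref{id}) gives $\gamma<e+\mu R(e)$ for all $e>\beta$. The same lemmas then prove sufficiency in Theorem \ref{T2}(ii), and in Theorem \ref{T1} when $0\le\alpha<\alpha^*$. The remaining cases of Theorem \ref{T1} are $\alpha<\min\{0,\alpha^*\}$ and $\alpha=\alpha^*=m<|b|$. Both are covered by Lemma \ref{L1}(c).
\end{proof}

\subsection{Divergence at and beyond the margin}

In this subsection $f(x)=\alpha x$, with no restriction on the parameters. Thus
\begin{equation}\label{H}
\frac{d}{dt}(E-\gamma z)=-\mu w^2 .
\end{equation}
Write $X=(e,p):=(E/z,\;y^2/(2z))$ and $h_n:=2\pi/z_n$. On $\Omega:=\{e>\beta,\ p>0\}$ define
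\[
F(e,p):=\Big(\gamma-e-\frac{\mu A(e)}{\sqrt p},\ \ 1-p-\lambda B(e)\sqrt p\Big).
\]
With $D(e):=\langle(e-\beta\cos\theta)^{-3/2}\rangle$, its Jacobian is
\begin{equation}\label{J}
F'=\begin{bmatrix}-1-\mu B/(2\sqrt p)&\mu A/(2p^{3/2})\\ \lambda D\sqrt p/2&-1-\lambda B/(2\sqrt p)\end{bmatrix}.
\end{equation}
On the curve $Y(e):=(e,q(e))$ we have $F(Y(e))=(\gamma-e-\mu R(e),\,0)$.

\begin{lemma}\label{L5}
Let $Q\subset\Omega$ be compact and let $n$ be sufficiently large. Suppose that at some instant a solution of (\ref{sys}) has $z=z_n$, $y,w>0$ and $X=X_n\in Q$. Then $y,w$ remain positive and $z$ reaches $z_{n+1}$, where $X$ takes the value
\[
X_{n+1}=X_n+h_nF(X_n)+O(n^{-2}),
\]
uniformly in $X_n\in Q$.
\end{lemma}
\begin{proof}
While $y,w>0$, we can use $z$ as the independent variable:
\[
z\frac{de}{dz}=\gamma-e-\mu\frac wy,\qquad z\frac{dp}{dz}=1-p-\lambda\frac yw .
\]
On a compact neighbourhood of $Q$ in $\Omega$ we have $w/y=\sqrt{(e-\beta\cos\theta)/p}+O(1/z)$. So $X$ moves by $O(1/n)$ over one period and stays in that neighbourhood, where $y$ and $w$ are bounded away from zero. Replacing $X$ by $X_n$ and $1/z$ by $1/z_n$ in the expression for $dX/dz$ causes an error $O(n^{-2})$. Integration over $\theta$ gives the claim.
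\end{proof}

\begin{proof}[Proof of necessity in Theorems \ref{T1} and \ref{T2}]
The linear plant belongs to the sector, so only Theorem \ref{T1} needs proof. By Lemma \ref{L1}(a), a loop that is not GBA has an unbounded solution. Let $\alpha\ge\alpha^*$, and exclude the case $\alpha=\alpha^*=m<|b|$. If $\mu=0$, it follows that $|b|\le m$ and $\gamma=mM\ge\beta$. The following four cases are therefore exhaustive.

\emph{Case 1: $\mu>0$.} Then $\alpha^*<m$, so $g$ has a minimizer $e_0>\beta$. By (\ref{id}), $\gamma>e_0$. Let
\[
Q:=[e_0,\gamma]\times[q(e_0),1],\qquad Y_n:=Y(e_0+n^{-1/2}).
\]
Inequalities between vectors are understood componentwise. Since $g(e_0)\le\alpha$ and $g'(e_0)=0$, identity (\ref{id}) gives $h_nF(Y_n)\ge-O(n^{-2})$. Since $q'(e_0)>0$, both components of $Y_n-Y_{n+1}$ are at least a positive multiple of $n^{-3/2}$. By (\ref{J}), the map $X\mapsto X+h_nF(X)$ preserves order on $Q$ for large $n$.

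Take $N$ large, $y(0)=\sqrt{2z_N}$ and $w(0)=\sqrt{2(\gamma-\beta)z_N}$. Then $X_N=(\gamma,1)\ge Y_N$. If $X_n\in Q$ and $X_n\ge Y_n$, Lemma \ref{L5} gives
\[
X_{n+1}\ge Y_n+h_nF(Y_n)-O(n^{-2})\ge Y_{n+1}.
\]
Also $X_{n+1}\le(\gamma,1)$, by (\ref{H}) and $I\ge0$. So $X_{n+1}\in Q$, and by induction $z$ reaches every crest beyond $z_N$.

\emph{Case 2: $\mu\le0$ and $\gamma\ge\beta$.} Take $y(0)=0$. By (\ref{H}),
\[
w^2/2\ge E(0)+\gamma z-U(z)\ge w(0)^2/2-2\beta .
\]
For large $w(0)$, the signal $w$ does not tend to zero.

\emph{Case 3: $\mu\le-\lambda$.} The vector field (\ref{sys}) has divergence $-(\lambda+\mu)\ge0$, so its flow does not decrease volume. It is transversal to the surface $I=0$ where $y\ne0$. Hence the closed-loop trajectories cover some ball in $\mathbb R^3$.

Suppose that the loop is GBA. Then on a subset of this ball with positive volume, the forward orbits have a common bound on $z$. By Egorov's theorem, on a further subset of positive volume, $(y,w)\to0$ uniformly along integer times. The images of that subset have volumes tending to zero, a contradiction.

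\emph{Case 4: $-\lambda<\mu<0$ and $\gamma<\beta$.} The function $e+\mu R(e)$ tends to $-\infty$ as $e\downarrow\beta$ and to $+\infty$ as $e\to\infty$. So $F$ has a zero $X^*$ on the curve $Y$. By (\ref{J}) and the Cauchy-Schwarz inequality $AD\ge B^2$,
\begin{align*}
\operatorname{tr}F'&=-2-\frac{(\lambda+\mu)B}{2\sqrt p}<0,\\
\det F'&=1+\frac{(\lambda+\mu)B}{2\sqrt p}-\frac{\lambda\mu(AD-B^2)}{4p}>0 .
\end{align*}
Thus $F'(X^*)$ is Hurwitz. In the norm given by a quadratic Lyapunov function, there are $\delta>0$ and a closed ball $Q\subset\Omega\cap\{p<1\}$ centred at $X^*$ such that
\[
\|X+hF(X)-X^*\|\le(1-\delta h)\|X-X^*\|
\]
for $X\in Q$ and small $h>0$. By Lemma \ref{L5}, $X_n\in Q$ implies $X_{n+1}\in Q$ for all $n\ge N$, if $N$ is large. The states with $z=z_N$, $y,w>0$ and $X\in Q$ form a surface transversal to the flow. Hence there is a ball $G\subset\{I>0\}$ in $\mathbb R^3$ whose points all have unbounded forward orbits.

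It remains to show that one of these orbits comes from $I=0$. If none does, then $y^2/2<z$ on all backward orbits from $G$. On these orbits $E-\gamma z$ has a common upper bound, by (\ref{H}). At a crest $E-\gamma z\ge(\beta-\gamma)z_n$, so $z$ has a common bound too, and then so do $y$ and $w$. The backward images of $G$ therefore exist for all $t>0$ and lie in one compact set. But their volumes are $\exp((\lambda+\mu)t)\operatorname{vol}(G)\to\infty$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
For $m>0$, the function $m(R-\lambda)/(m+R)$ increases with $R$. Since $R>c_0\sqrt\beta$, we get $\alpha^*\ge(1-o(1))c_0\sqrt\beta$.

For the upper bound, fix $\delta>0$ and take $e=(1+\delta)\beta$. Then $A(e)\le(c_0+\sqrt\delta)\sqrt\beta$ and $B(e)=O(\beta^{-1/2})$. Hence
\[
\alpha^*\le R(e)+e/m\le(c_0+\sqrt\delta+o(1))\sqrt\beta ,
\]
which proves the asymptotic formula.

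Uniformly for $0\le\alpha<\alpha^*$, we now have $\gamma^3=O(M^{9/2})$ and $\mu^5\sim M^5$. So Theorem \ref{T2}(ii) applies for large $M$. A sector with $\alpha<0$ is contained in one with $\alpha=0$. If $\alpha\ge\alpha^*$ and $m\ge|b|$, the linear plant is not GBA by Theorem \ref{T1}.
\end{proof}

\begin{remark}
The gain $z\cos z$ is the critical member of the family $z^\nu\cos z$. For $\nu>1$ the gain is a Nussbaum function, and \cite{P1} covers all linear plants with $0<\alpha<M-\lambda$. For $0<\nu<1$, no linear plant with $\alpha>0$ gives a GBA loop, whatever the value of $M$.

To see this, define $E$ with $U=-Mb\int_0^zs^\nu\cos s\,ds=o(z)$, so that (\ref{H}) still holds. Since $\gamma-\lambda\mu=M\alpha>0$, there is $r>\lambda$ with $\gamma-\mu r>r(r-\lambda)$. Fix $0<d<1-\lambda/r$. Consider the region where $z$ is large, $y,w>0$, $E\ge r^2y^2/2$ and $y^2/2\ge d\cdot z$. In it $w/y\ge r-o(1)$, so the $z$-derivative of $y^2/2$ exceeds $d$. Where $E=r^2y^2/2$, the $z$-derivative of $E-r^2y^2/2$ is $\gamma-\mu r-r(r-\lambda)+o(1)>0$. The region is thus forward invariant. It meets $I=0$, and $y$ cannot tend to zero in it.
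\end{remark}

\begin{remark}\label{act}
Theorem \ref{T1} also holds for the linear plant with an actuator lag studied in \cite{P2}, namely $\dot y=\alpha y+bv$, $\dot v=M(u-v)$. The invertible change of state $x=y+(\alpha y+bv)/M$ turns it into (\ref{plant}).
\end{remark}

\section{Numerical examples}

We apply the results to the parameters simulated in \cite{P1,P2}. Jensen's inequality gives $A(e)\le\sqrt e$ and $B(e)\le(e^2-\beta^2)^{-1/4}$, which yield elementary upper bounds for $\alpha^*$.

The linear example of \cite{P1} has $\alpha=1$, $b=1/2$, $\lambda=2.5$ and $M=4$. Here $R(3)<3.71$, so $\alpha^*\le g(3)<0.93$. Unbounded solutions therefore exist, in agreement with the simulation. Approximate evaluation of (\ref{margin}), with the same $b$ and $\lambda$, gives the following values.
\begin{center}
\begin{tabular}{c|ccc}
$M$&4&6&100\\\hline
$\alpha^*$&0.76&1.10&6.1
\end{tabular}
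\end{center}
Thus shortening the lag from $1/4$ to $1/6$ brings this plant inside the margin.

The linear example of \cite{P2} has $\alpha=0.8$, $b=0.05$, $\lambda=0.15$ and $M=10$. Here $\alpha^*\le g(0.6)<0.73$. By Remark \ref{act}, this loop also has unbounded solutions.

Finally, the nonlinear example of \cite{P1} has $f(x)=3(1+\sin^2x)x$, $b=1$ and $\lambda=2.5$, so $\alpha=6$. Theorem \ref{T2}(i) shows that the controller (\ref{PI}) makes this loop GBA for every $M\ge110$.

\section{Conclusions}

Under a first-order lag, the controller $u=z\cos(z)y$ has the exact margin (\ref{margin}) for linear plants. For sufficiently fast lags, the same margin is exact for sector-bounded plants. Since it grows like $\sqrt{M|b|}$, robustness to a fast lag does not require a Nussbaum gain. What such a gain provides is a larger margin, of order $M$ instead of $\sqrt M$. We have not determined whether (\ref{margin}) remains exact for sector-bounded plants when the condition of Theorem \ref{T2}(ii) fails.

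\begin{thebibliography}{10}
\bibitem{N} R.D. Nussbaum, Some remarks on a conjecture in parameter adaptive control, Systems Control Lett. 3 (1983) 243--246.
\bibitem{GS} T.T. Georgiou, M.C. Smith, Robustness analysis of nonlinear feedback systems: an input-output approach, IEEE Trans. Automat. Control 42 (1997) 1200--1221.
\bibitem{OAB} R. Ortega, A. Astolfi, N.E. Barabanov, Nonlinear PI control of uncertain systems: an alternative to parameter adaptation, Systems Control Lett. 47 (2002) 259--278.
\bibitem{AKO} A. Astolfi, D. Karagiannis, R. Ortega, Nonlinear and Adaptive Control with Applications, Springer, 2008.
\bibitem{P1} H.E. Psillakis, An extension of the Georgiou-Smith example: Boundedness and attractivity in the presence of unmodelled dynamics via nonlinear PI control, arXiv:1407.7213 (2014).
\bibitem{P2} H.E. Psillakis, Robustness of the nonlinear PI control method to ignored actuator dynamics, arXiv:1408.3229 (2014).
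\bibitem{T} F. Tricomi, Integrazione di un'equazione differenziale presentatasi in elettrotecnica, Ann. Scuola Norm. Sup. Pisa (2) 2 (1933) 1--20.
\bibitem{GH} J. Guckenheimer, P. Holmes, Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields, Springer, 1983.
\bibitem{S} H.L. Smith, Monotone Dynamical Systems, American Mathematical Society, 1995.
\bibitem{ZZG} C. Zhao, J. Zhu, L. Guo, Necessary and sufficient criteria for global PID regulation of nonlinear uncertain system, arXiv:2610.32703 (2026).
\end{thebibliography}

\end{document}
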